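# The Hybrid Tensor Norm Is Within Three Measurements of Its Oracle

Claude

*Autonomous unpublished manuscript*

The "Tubal + Tucker" Nuclear Norm (T2NN) is a weighted sum of the tubal nuclear norm and the nuclear norms of the three unfoldings. It has been regarded as hardly better than its summands, and as clearly worse than an oracle that knows the four norms of the unknown tensor. We measure both gaps. For every tensor, T2NN with suitable fixed weights needs on average at most three more Gaussian measurements than the oracle. For a sum of $K$ arbitrary norms the bound is $K-1$, which is optimal. We also prove an additive bound for noisy observations and a constant-factor bound for tensor completion. An algorithm that knows nothing about the tensor stays within five Gaussian measurements of the oracle on average. The other gap can be large: T2NN recovers an explicit $d\times d\times d$ tensor from $O(d^2)$ measurements, while the tubal nuclear norm and every weighted sum of unfolding norms need $\Omega(d^3)$. This factor $d$ is the largest possible in order.

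**Keywords:** tensor recovery, tubal nuclear norm, sum of norms, statistical dimension, waist inequality

## 1 INTRODUCTION

Convex tensor recovery relies on norms that promote low rank. The Tubal Nuclear Norm (TNN) [2] does so in the Fourier domain, and the Sum of Nuclear Norms (SNN) of the unfoldings [3] does so in the original domain. Luo, Wang, Zhou and Zhao [1] added the two to obtain T2NN, and proved error bounds for the resulting estimator.

In their Section 7.2 they list sample inefficiency as a drawback. Drawing on [4, 5], they argue that T2NN brings no essential saving over TNN. They also argue that a different model does significantly better: divide each of the four norms by its value at the unknown tensor, and minimize the largest ratio. Since this *oracle model* cannot be implemented, they suggest a sum of exponentials of the norms instead. We ask how many measurements the oracle actually saves, and so where T2NN lies between its summands and its oracle.

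The known comparison goes in one direction. Oymak et al. [4] showed that the oracle is at least as good as any monotone convex combination of the norms. Kliesch, Szarek and Jung [6] expressed this through statistical dimensions, and reported a numerical advantage of the oracle over weighted sums for sparse low-rank matrices. The lower bounds of [4–6] involve effective ranks, so they match the performance of a single norm only for fairly flat spectra. A sum of two $\ell_1$-norms is known to save a logarithmic factor on certain signals [7]. We know of no general upper bound on the oracle's advantage.

The closest technical results, [8, Theorem 4.3], [9, Proposition 1] and [10], replace one data-dependent scale factor of a single penalty by a constant. Their errors in statistical dimension can grow with the problem size, and some need a decomposability condition. Here several weights must be fixed at once, which we do with Gromov's waist inequality [11, 12]. The contributions are as follows.

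- **Compressive sensing.** On the same sequence of Gaussian measurements, T2NN with fixed weights succeeds on average at most three measurements after the oracle (Theorem 1). No assumption is made on the size, ranks or conditioning of the tensor.
- **Noise and completion.** Under any design, a fixed T2NN penalty reproduces the fitted values of the penalized oracle or exponential model to within essentially $4\sigma^2$ in mean square (Theorem 2). In completion, fixed weights lose at most a constant factor (Theorem 3).
- **Algorithm.** Polynomially many T2NN programs come within five measurements of the oracle, without side information (Theorem 4).
- **Comparison with the summands.** T2NN can beat both TNN and SNN by a factor of order $d$, and by no more (Theorem 5).

**Section 2** collects the tools, and **Section 3** defines the models and proves the key lemma. The guarantees are in **Section 4**, the algorithm in **Section 5**, and the comparison with TNN and SNN in **Section 6**.

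## 2 NOTATIONS AND PRELIMINARIES

**Notations.** Tensors lie in $\mathbb R^{d_1\times d_2\times d_3}$, and $D=d_1d_2d_3$. The unknown tensor is $\mathcal L^*\ne0$, and $\mathcal G$ has i.i.d. standard Gaussian entries. The mode-$k$ unfolding of $\mathcal T$ is $\mathbf T_{(k)}$. Its Fourier slices are $\tilde{\mathbf T}^{(k)}=\sum_{p=0}^{d_3-1}\omega^{kp}\mathcal T(:,:,p)$, where $\omega=e^{-2\pi\mathrm i/d_3}$ and $k$ is taken modulo $d_3$. Thus $\|\mathcal T\|_F^2=d_3^{-1}\sum_k\|\tilde{\mathbf T}^{(k)}\|_F^2$. The tensor spectral norm is $\|\mathcal T\|=\max_k\|\tilde{\mathbf T}^{(k)}\|$. The letters $c,C$ denote positive absolute constants.

### 2.1 The Four Norms

**Definition 1 (T2NN [1]).** Let
$$f_0(\mathcal T)=\frac1{d_3}\sum_k\|\tilde{\mathbf T}^{(k)}\|_*,\qquad f_i(\mathcal T)=\|\mathbf T_{(i)}\|_*\quad(i=1,2,3).$$
Put $\mathbf f=(f_0,\dots,f_3)$ and $f_{\mathbf t}=\sum_it_if_i$. T2NN is $f_{\mathbf w}$, with $\mathbf w$ in the simplex $W=\{\mathbf w\ge0:\sum_iw_i=1\}$.

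In the notation of [1], $w_0=\gamma$ and $w_i=(1-\gamma)\alpha_i$. We allow zero weights. TNN is $f_0$, and SNN is the case $w_0=0$.

For $i\ge1$, take the reduced SVD $\mathbf L^*_{(i)}=\mathbf U\boldsymbol\Sigma\mathbf V^\top$. Let $\mathcal E_i$ be the tensor whose unfolding is the polar factor $\mathbf U\mathbf V^\top$. Let $P_i^\perp$ act on unfoldings by $\mathbf T_{(i)}\mapsto(\mathbf I-\mathbf U\mathbf U^\top)\mathbf T_{(i)}(\mathbf I-\mathbf V\mathbf V^\top)$. Define $\mathcal E_0$ and $P_0^\perp$ in the same way on every Fourier slice, using conjugate transposes, and put $P_i=\mathrm{id}-P_i^\perp$. The subdifferentials are [2, 13]
$$S_i:=\partial f_i(\mathcal L^*)=\{\mathcal E_i+P_i^\perp\mathcal T: f_i^\circ(\mathcal T)\le1\},\tag{1}$$
where $f_0^\circ(\mathcal T)=\|\mathcal T\|$ and $f_i^\circ(\mathcal T)=\|\mathbf T_{(i)}\|$ for $i\ge1$.

### 2.2 Tools from Convex Geometry

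**Lemma 1 (Gaussian waist inequality [11], [12, Theorem 1.1]).** *Let $\mathbf g$ be standard Gaussian in $\mathbb R^n$. Every continuous map $\mathbb R^n\to\mathbb R^m$ has a nonempty fiber $Z$ with $\mathbb E\operatorname{dist}^2(\mathbf g,Z)\le m$.*

For $m\le n$, the cited theorem gives a fiber for which $\operatorname{dist}^2(\mathbf g,Z)$ is stochastically dominated by $\chi^2_m$. For $m>n$, take the fiber through the origin.

**Lemma 2 (conic Crofton formula, see [8, Section 5]).** *Let $Q\subset\mathbb R^D$ be a closed convex cone that is not a subspace. Let $v_0,\dots,v_D$ be its conic intrinsic volumes, and put $v_k=0$ for $k>D$. A uniformly random subspace of codimension $N$ meets $Q\setminus\{0\}$ with probability $2(v_{N+1}+v_{N+3}+\cdots)$. The statistical dimension satisfies*
$$\delta(Q):=\mathbb E\|\Pi_Q\mathbf g\|^2=\mathbb E\operatorname{dist}^2(\mathbf g,Q^\circ)=\sum_kkv_k,$$
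*where $\Pi_Q$ is the projection onto $Q$ and $Q^\circ$ is the polar cone.*

**Lemma 3 (centerpoints [14], [15, Theorem 14]).** *For every probability measure on $\mathbb R^m$ there is a point $\mathbf w$ such that each closed half-space containing $\mathbf w$ has mass at least $1/(m+1)$. The convex hull of $3m(m+1)$ independent samples contains such a point with probability at least $1-2^{-m}$.*

## 3 THE HYBRID MODEL AND ITS ORACLE

Sections 3, 4.1 and 4.2 apply to any $K\ge2$ norms $f_0,\dots,f_{K-1}$ on a Euclidean space of dimension $D$. T2NN has $K=4$.

### 3.1 Recovery Times

The oracle penalty of [1, Eq. 65] and [4] is the norm
$$F(\mathcal L)=\max_i\frac{f_i(\mathcal L)}{f_i(\mathcal L^*)}.$$

**Definition 2 (recovery time).** Given design tensors $\mathcal X_1,\mathcal X_2,\dots$ and a penalty $f$, let $N_f$ be the least $N$ for which $\mathcal L^*$ is the unique solution of
$$\min_{\mathcal L}f(\mathcal L)\quad\text{s.t.}\quad\langle\mathcal X_j,\mathcal L\rangle=\langle\mathcal X_j,\mathcal L^*\rangle,\quad j\le N.\tag{2}$$
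Write $N_{\mathbf w}$ when $f=f_{\mathbf w}$, and $N_{\rm or}$ when $f=F$.

If $F(\mathcal L)\le1$, then $\mathbf f(\mathcal L)\le\mathbf f(\mathcal L^*)$ coordinatewise. So, as observed in [4], $N_{\rm or}\le N_f$ for every penalty $f=h\circ\mathbf f$ with $h$ nondecreasing in each coordinate. This includes T2NN and the exponential model of [1].

The next identity is a standard consequence of Lemma 2.

**Lemma 4.** *Let the $\mathcal X_j$ be independent copies of $\mathcal G$. For every norm $f$,*
$$\mathbb EN_f=\mathbb E\operatorname{dist}^2\big(\mathcal G,\operatorname{cone}\partial f(\mathcal L^*)\big)+\tfrac12.$$

*Proof of Lemma 4.* For $Q$ as in Lemma 2, let $N(Q)$ be the least $N$ for which the kernel of the first $N$ measurements meets $Q$ only at $0$. The case $N=0$ of Lemma 2 gives $\sum_{k\text{ odd}}v_k=1/2$. Hence
$$\mathbb EN(Q)=\sum_{N\ge0}2(v_{N+1}+v_{N+3}+\cdots)=\sum_k2\lceil k/2\rceil v_k=\delta(Q)+\tfrac12.$$

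Let $f'$ be the directional derivative of $f$ at $\mathcal L^*$, and put $Q_\eta=\{\mathcal H:f'(\mathcal H)\le-\eta\|\mathcal H\|_F\}$. For small $\eta\ge0$, this closed convex cone contains $-\mathcal L^*$ but not $\mathcal L^*$. For small $\eta>0$ we have $N(Q_\eta)\le N_f\le N(Q_0)$.

If $\mathcal H\in Q_0$, then $f'(\mathcal H-s\mathcal L^*)<0$ for all $s>0$. So as $\eta\downarrow0$ the cones $Q_\eta$ increase to a dense subset of $Q_0$, and $\delta(Q_\eta)\to\delta(Q_0)$. Finally, $Q_0^\circ=\operatorname{cone}\partial f(\mathcal L^*)$. ∎

### 3.2 Fixing Data-Dependent Weights

For $\mathbf t\ge0$ let $S(\mathbf t)=\sum_it_iS_i$. The cones generated by $\partial f_{\mathbf w}(\mathcal L^*)$ and $\partial F(\mathcal L^*)$ are
$$C_{\mathbf w}=\bigcup_{s\ge0}S(s\mathbf w),\qquad C_{\rm or}=\bigcup_{\mathbf w\in W}C_{\mathbf w},\tag{3}$$
because $\partial F(\mathcal L^*)$ is the convex hull of the sets $S_i/f_i(\mathcal L^*)$. In effect, the oracle chooses its weights after seeing the data. The following lemma bounds the value of such a choice by the number of parameters chosen.

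**Lemma 5.** *Let $\Phi:\mathbb R^n\times\mathbb R^K\to[0,\infty]$ be proper, closed and convex. Let $\pi$ be a continuous map from $\{\mathbf t:\Phi(\cdot,\mathbf t)\not\equiv\infty\}$ to $\mathbb R^m$. Put*
$$\Psi_{\mathbf y}(\mathbf z,\mathbf t)=\|\mathbf y-\mathbf z\|^2+\Phi(\mathbf z,\mathbf t),\qquad V(\mathbf y)=\inf\Psi_{\mathbf y},\qquad V_{\mathbf w}(\mathbf y)=\inf_{\mathbf z,\ \pi(\mathbf t)=\mathbf w}\Psi_{\mathbf y}(\mathbf z,\mathbf t).$$
*If $\mathbf y\sim\mathcal N(\boldsymbol\mu,\sigma^2\mathbf I)$, then $\inf_{\mathbf w}\mathbb E[V_{\mathbf w}(\mathbf y)-V(\mathbf y)]\le m\sigma^2$.*

*Proof of Lemma 5.* For $0<\eta\le1$ let $\Psi^\eta_{\mathbf y}=\Psi_{\mathbf y}+\eta\|\mathbf t\|^2$, with minimum value $V^\eta(\mathbf y)$. Let $(\mathbf z,\mathbf t)$ and $(\mathbf z',\mathbf t')$ be its unique minimizers for two points $\mathbf y$ and $\mathbf y'$. Expanding the squares and using the strong convexity of $\Psi^\eta_{\mathbf y'}$ gives
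$$\begin{aligned}0\le\Psi^\eta_{\mathbf y}(\mathbf z',\mathbf t')-V^\eta(\mathbf y)&=\Psi^\eta_{\mathbf y'}(\mathbf z',\mathbf t')-\Psi^\eta_{\mathbf y'}(\mathbf z,\mathbf t)+2\langle\mathbf y-\mathbf y',\mathbf z-\mathbf z'\rangle\\&\le-\|\mathbf z-\mathbf z'\|^2-\eta\|\mathbf t-\mathbf t'\|^2+2\langle\mathbf y-\mathbf y',\mathbf z-\mathbf z'\rangle\\&\le\|\mathbf y-\mathbf y'\|^2-\eta\|\mathbf t-\mathbf t'\|^2.\end{aligned}\tag{4}$$

In particular, $\mathbf y\mapsto\pi(\mathbf t(\mathbf y))$ is continuous. By Lemma 1 it has a fiber $Z$, over some $\mathbf w$, with $\mathbb E\operatorname{dist}^2(\mathbf y,Z)\le m\sigma^2$. For every $\mathbf y'\in Z$, the pair $(\mathbf z',\mathbf t')$ is admissible in the definition of $V_{\mathbf w}$. So Eq. 4 yields
$$V_{\mathbf w}(\mathbf y)\le V^\eta(\mathbf y)+\operatorname{dist}^2(\mathbf y,Z).$$

Therefore $\inf_{\mathbf w}\mathbb EV_{\mathbf w}\le\mathbb EV^\eta+m\sigma^2$. As $\eta\downarrow0$ we have $V^\eta\downarrow V$, and $V^1$ grows at most quadratically. Dominated convergence finishes the proof. ∎

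## 4 STATISTICAL GUARANTEE

We compare T2NN with its oracle under Gaussian measurements, then under noise, and finally under entry sampling.

### 4.1 Tensor Compressive Sensing

**Theorem 1.** *Let the $\mathcal X_j$ be independent copies of $\mathcal G$. For any $K$ norms and any $\mathcal L^*\ne0$, there is a deterministic $\mathbf w\in W$ such that*
$$N_{\mathbf w}\ge N_{\rm or}\quad\text{and}\quad\mathbb E[N_{\mathbf w}-N_{\rm or}]\le K-1.\tag{5}$$
*For T2NN the bound is $3$. For every $K$, no smaller constant is valid for all families of $K$ norms.*

*Proof of Theorem 1.* The first inequality was noted in Section 3.1. Let $\delta_{\mathbf w}=\mathbb E\operatorname{dist}^2(\mathcal G,C_{\mathbf w})$ and $\delta_{\rm or}=\mathbb E\operatorname{dist}^2(\mathcal G,C_{\rm or})$. By Lemma 4, the expectation in Eq. 5 equals $\delta_{\mathbf w}-\delta_{\rm or}$.

*Step 1: the infimum.* For $\rho>0$ consider the set
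$$\Big\{(\mathcal Z,\mathbf t):\ \mathbf t\ge0,\ \sum_it_i\ge\rho,\ \mathcal Z\in S(\mathbf t)\Big\}.$$
It is closed because the $S_i$ are compact. It is convex because convexity of the $S_i$ gives $S(\mathbf t)+S(\mathbf t')=S(\mathbf t+\mathbf t')$. Let $\Phi$ be $0$ on this set and $\infty$ elsewhere.

The map $\pi(\mathbf t)=\mathbf t/\sum_it_i$ takes values in $W$, whose affine hull has dimension $K-1$. Since $V_{\mathbf w}(\mathcal G)\ge\operatorname{dist}^2(\mathcal G,C_{\mathbf w})$, Lemma 5 gives
$$\inf_{\mathbf w}\delta_{\mathbf w}\le\mathbb EV(\mathcal G)+K-1.$$
As $\rho\downarrow0$, $V(\mathcal G)$ decreases to $\operatorname{dist}^2(\mathcal G,C_{\rm or})$. Hence $\inf_{\mathbf w}\delta_{\mathbf w}\le\delta_{\rm or}+K-1$.

*Step 2: attainment.* Choose $a,b>0$ with $a\|\cdot\|_F\le f_i\le b\|\cdot\|_F$ for all $i$. Write the projection of $\mathcal G$ onto $C_{\mathbf w}$ as $s\sum_iw_i\mathcal Z_i$, with $\mathcal Z_i\in S_i$. Its norm is at most $\|\mathcal G\|_F$, and its inner product with $\mathcal L^*$ is $sf_{\mathbf w}(\mathcal L^*)$. Thus $s\le\|\mathcal G\|_F/a$.

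Since $\|\mathcal Z_i\|_F\le b$, replacing $\mathbf w$ by $\mathbf v\in W$ moves this point by at most $(b/a)\|\mathcal G\|_F\|\mathbf w-\mathbf v\|_1$. The distances from $\mathcal G$ to both cones are at most $\|\mathcal G\|_F$. By symmetry in $\mathbf w$ and $\mathbf v$,
$$|\delta_{\mathbf w}-\delta_{\mathbf v}|\le2D(b/a)\|\mathbf w-\mathbf v\|_1.\tag{6}$$
So the infimum is attained.

*Step 3: optimality.* Let the signal be a unit vector $\mathbf x\in\mathbb R^K$. Let $\mathbf u_0,\dots,\mathbf u_{K-1}$ be the vertices of a centered regular simplex in $\mathbf x^\perp$. The norm
$$f_i(\mathbf y)=\big(\langle\mathbf x+R\mathbf u_i,\mathbf y\rangle^2+\|\Pi_{\mathbf x^\perp}\mathbf y\|^2\big)^{1/2}$$
has gradient $\mathbf x+R\mathbf u_i$ at $\mathbf x$. Every $C_{\mathbf w}$ is a ray, so $\delta_{\mathbf w}=K-\frac12$. As $R\to\infty$, $C_{\rm or}$ increases to a dense subset of a half-space, so $\delta_{\rm or}\to\frac12$. ∎

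To interpret the theorem, plot the probability of exact recovery against $N$. The total area between the curves of the oracle and of the best T2NN is at most $3$, however large the tensor is. The same limit applies to the advantage of any monotone function of the four norms. By Eq. 6, strictly positive weights come arbitrarily close to this bound.

For the sparse low-rank matrices of [6] we have $K=2$. There the oracle improves the statistical dimension of the best weighted sum by at most $1$.

### 4.2 Noisy Observations

Let $\mathbf y=\mathfrak X(\mathcal L^*)+\sigma\boldsymbol\xi$, where $\mathfrak X$ is any fixed linear map into $\mathbb R^N$ and $\boldsymbol\xi$ is standard Gaussian. As in the two estimators of [1], let $\Omega$ be either the whole space or a box $\{\|\mathcal L\|_\infty\le\mathsf a\}$. Define
$$\hat{\mathcal L}_h\in\operatorname*{argmin}_{\mathcal L\in\Omega}\ \tfrac12\|\mathbf y-\mathfrak X(\mathcal L)\|^2+h(\mathbf f(\mathcal L)).\tag{7}$$
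Here $h:\mathbb R^K\to(-\infty,\infty]$ is closed, convex, nondecreasing in each coordinate, and finite at some point with positive coordinates. This covers the penalty $\lambda F$, the constraint $F\le1$, and sums of exponentials.

A minimizer exists because $h\circ\mathbf f$ is constant or coercive, and its fitted values are unique. Write $\hat{\mathcal L}_{\mathbf t}$ for the estimator with penalty $f_{\mathbf t}$.

**Theorem 2.** *For every $\mathfrak X$, $\mathcal L^*$, $\sigma$ and $h$ as above,*
$$\inf_{\mathbf t\ge0}\mathbb E\|\mathfrak X(\hat{\mathcal L}_{\mathbf t}-\hat{\mathcal L}_h)\|^2\le K\sigma^2.$$

*Proof of Theorem 2.* Let $h^*$ be the convex conjugate of $h$. It is infinite unless $\mathbf t\ge0$. Put
$$\psi(\mathbf z,\mathbf t)=\sup_{\mathcal L\in\Omega}\{\langle\mathbf z,\mathfrak X(\mathcal L)\rangle-f_{\mathbf t}(\mathcal L)\},\qquad\Phi(\mathbf z,\mathbf t)=2\big(\psi(\mathbf z,\mathbf t)+h^*(\mathbf t)+h(0)\big).$$
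Then $\Phi$ is nonnegative, proper, closed and convex.

Fix $\mathbf s\ge0$ and let $\mathbf z_{\mathbf s}=\mathbf y-\mathfrak X(\hat{\mathcal L}_{\mathbf s})$. By first-order optimality, $\hat{\mathcal L}_{\mathbf s}$ attains the supremum defining $\psi(\mathbf z_{\mathbf s},\mathbf s)$. Inserting the same tensor in $\psi(\mathbf z,\mathbf t)$ gives
$$\begin{aligned}\|\mathbf y-\mathbf z\|^2+2\psi(\mathbf z,\mathbf t)\ge{}&\|\mathbf y-\mathbf z_{\mathbf s}\|^2+2\psi(\mathbf z_{\mathbf s},\mathbf s)\\&+\|\mathbf z-\mathbf z_{\mathbf s}\|^2-2\langle\mathbf t-\mathbf s,\mathbf f(\hat{\mathcal L}_{\mathbf s})\rangle.\end{aligned}\tag{8}$$
Take $\pi(\mathbf t)=\mathbf t$ in Lemma 5. The case $\mathbf s=\mathbf t$ of Eq. 8 shows that $V_{\mathbf t}(\mathbf y)=\Psi_{\mathbf y}(\mathbf z_{\mathbf t},\mathbf t)$.

Next, rewrite Problem (7) with penalty $h(\mathbf q)$ and constraints $\mathbf f(\mathcal L)\le\mathbf q$. Slater's condition holds at $\mathcal L=0$. So there is a multiplier $\mathbf s\in\partial h(\mathbf f(\hat{\mathcal L}_h))$ for which we may take $\hat{\mathcal L}_{\mathbf s}=\hat{\mathcal L}_h$. It satisfies
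$$h^*(\mathbf t)\ge h^*(\mathbf s)+\langle\mathbf t-\mathbf s,\mathbf f(\hat{\mathcal L}_h)\rangle.$$
Adding twice this inequality to Eq. 8 gives $\Psi_{\mathbf y}(\mathbf z,\mathbf t)\ge\Psi_{\mathbf y}(\mathbf z_{\mathbf s},\mathbf s)+\|\mathbf z-\mathbf z_{\mathbf s}\|^2$. With $\mathbf z=\mathbf z_{\mathbf t}$, we obtain
$$V_{\mathbf t}(\mathbf y)-V(\mathbf y)\ge\|\mathfrak X(\hat{\mathcal L}_{\mathbf t}-\hat{\mathcal L}_h)\|^2.$$
Now apply Lemma 5 with $m=K$. ∎

By the triangle inequality, no estimator of the form (7) improves the root mean square of $\|\mathfrak X(\hat{\mathcal L}-\mathcal L^*)\|$ by more than $2\sigma$ over the best T2NN estimator.

### 4.3 Tensor Completion

Under entry sampling, Problem (2) may have ties with positive probability. Let $N'_{\mathbf w}$ and $N'_{\rm or}$ be the first times at which $\mathcal L^*$ is a solution, whether or not it is unique.

**Theorem 3.** *Consider T2NN with i.i.d. design tensors whose distribution has finite support spanning the space, as in tensor completion. There are deterministic $\mathbf w,\mathbf w'\in W$ such that*
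$$\mathbb EN'_{\mathbf w'}\le42\,\mathbb EN'_{\rm or},\qquad\mathbb EN_{\mathbf w}\le42\,\mathbb E\min_{\mathbf v\in W}N_{\mathbf v}.$$

*Proof of Theorem 3.* The tensor $\mathcal L^*$ solves Problem (2) exactly when some subgradient at $\mathcal L^*$ lies in the span of the first $N$ design tensors. By Eq. 3, this gives $N'_{\rm or}=\min_{\mathbf v}N'_{\mathbf v}$. Both claims therefore compare fixed weights with weights chosen in hindsight. We treat them together, saying that $\mathbf v$ *succeeds* when $\mathcal L^*$ is a solution, or the unique solution, respectively.

Cut the measurements into consecutive batches. End batch $j$ as soon as some weight vector succeeds on that batch alone. Select one such vector $\mathbf v_j$ by a fixed rule, and let $\tau_j$ be the batch length. The pairs $(\tau_j,\mathbf v_j)$ are i.i.d., and $\mathbb E\tau_1$ is the expectation on the right-hand side of the claim.

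A tensor $\mathcal L\neq\mathcal L^*$ that fits the first $J$ batches satisfies $f_{\mathbf v_j}(\mathcal L)\ge f_{\mathbf v_j}(\mathcal L^*)$ for all $j\le J$, strictly in the second setting. Hence every point of $\operatorname{conv}(\mathbf v_1,\dots,\mathbf v_J)$ succeeds on the union of these batches.

Apply Lemma 3 with $m=3$ to the law of $\mathbf v_1$. The centerpoint lies in $W$. Let $J$ be the first index at which the convex hull contains it. Each group of $36$ batches achieves this with probability at least $7/8$, so $\mathbb EJ\le36\cdot8/7<42$. Since $J$ is a stopping time, Wald's identity gives $\mathbb E\sum_{j\le J}\tau_j\le42\,\mathbb E\tau_1$. ∎

## 5 AN ALGORITHM WITHOUT SIDE INFORMATION

The weights in Theorem 1 depend on $\mathcal L^*$, but Eq. 6 shows that a grid of polynomial size contains good ones. We validate candidates on one fresh measurement, as in sequential compressed sensing [16].

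Let $d=\max_kd_k$ and $q=20dD$. Let $W_q$ consist of the $\mathbf w\in W$ for which every $qw_i$ is a positive integer, so $|W_q|\le q^3$.

**Algorithm 1.** For $N=1,2,\dots$:

1. For each $\mathbf w\in W_q$, find the solution of least Frobenius norm to Problem (2) with $f=f_{\mathbf w}$.
2. If one of these solutions also fits measurement $N+1$, return it and stop.

**Theorem 4.** *Under noiseless Gaussian measurements, Algorithm 1 returns $\mathcal L^*$ almost surely. The expected number of measurements it uses is at most $\mathbb EN_{\rm or}+5$.*

*Proof of Theorem 4.* The finitely many candidates in round $N$ are independent of $\mathcal X_{N+1}$. So a wrong candidate passes the test with probability zero. For every $\mathbf v\in W_q$, the algorithm uses at most $N_{\mathbf v}+1$ measurements.

Take $\mathbf w$ from Theorem 1. Round the numbers $(q-4)w_i$ up or down to integers $k_i$ with sum $q-4$, and put $v_i=(k_i+1)/q$. Then $\mathbf v\in W_q$, and
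$$q\|\mathbf v-\mathbf w\|_1\le4+\sum_i|1-4w_i|\le10.$$
For our four norms, Eq. 6 holds with $a=d^{-1/2}$ and $b=d^{1/2}$. Hence $\mathbb EN_{\mathbf v}\le\mathbb EN_{\mathbf w}+1\le\mathbb EN_{\rm or}+4$. ∎

## 6 COMPARISON WITH TNN AND SNN

One might suspect that Theorem 1 holds because even the oracle gains little over the best single norm. We now show that this is false. Throughout this section $d_1=d_2=d_3=d$ and the measurements are Gaussian. Write $N_{\rm tnn}=N_{f_0}$.

**Theorem 5.** *(I) Every $\mathcal L^*\ne0$ satisfies $\mathbb EN_{\rm tnn}\le Cd\,\mathbb EN_{\rm or}$.*

*(II) Let $d$ be a multiple of $200$, and let $\mathbf w\in W$ be proportional to $(5,d^{-1/2},d^{-1/2},1)$. There is a tensor $\mathcal L^*$ for which*
$$\mathbb EN_{\mathbf w}\le Cd^2,\qquad\mathbb EN_{\rm tnn}\ge cd^3,\qquad\min_{\mathbf v\in W,\ v_0=0}\mathbb EN_{\mathbf v}\ge cd^3.$$

### 6.1 The Construction

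Write $d=4m=100r$, so that $r$ is even, and let $\varepsilon>0$ be small. We take $\mathcal L^*=\mathcal A+\mathcal B$. The tensor $\mathcal A$ has tubal rank one and large mode-3 rank. The tensor $\mathcal B$ has large tubal rank and mode-3 rank at most two.

*The tensor $\mathcal A$.* With indices starting at $0$, put
$$\mathcal A(a,b,p)=\varepsilon^{a^2+b^2}\quad\text{if }a,b<m\text{ and }a+b\equiv p\pmod{2m},$$
and set the other entries to zero. Quadratic exponents of this kind are familiar from tensor degenerations [17]. The odd Fourier slices of $\mathcal A$ vanish. The even ones are $2\mathbf u_k\mathbf u_k^\top$, where $\mathbf u_k=(\varepsilon^{a^2}\omega^{ak})_{a<m}$ is padded with zeros.

*The tensor $\mathcal B$.* Let $\mathbf R(z)$ be the symmetric tridiagonal $r\times r$ matrix with diagonal $(z,0,\dots,0)$ and off-diagonal $(1,z,1,z,\dots,1)$. Let $\boldsymbol\Gamma=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^r)$. For the $r$ odd integers $k$ with $|k|<r$, put
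$$\tilde{\mathbf B}^{(k)}=\boldsymbol\Gamma\mathbf R(z_k)\boldsymbol\Gamma,\qquad z_k=e^{\mathrm i\pi k/(2r)},$$
placed in rows and columns $m,\dots,m+r-1$. The other Fourier slices vanish. By conjugate symmetry, $\mathcal B$ is real. Its mode-3 rank is at most two because $\mathbf R(z)$ is affine in $z$.

The two tensors occupy disjoint frequencies and disjoint rows and columns. Their mode-3 unfoldings therefore have orthogonal column spaces and orthogonal row spaces. It follows that
$$\mathcal E_0=\mathcal E_0^A+\mathcal E_0^B,\qquad\mathcal E_3=\mathcal E_3^A+\mathcal E_3^B,$$
where the superscripts denote the polar factors of $\mathcal A$ and $\mathcal B$ taken separately.

Two of these pieces are small: $\|\mathcal E_0^A\|_F^2=1/2$ and $\|\mathcal E_3^B\|_F^2\le2$. The next lemma shows that each remaining piece can be almost cancelled by the free term in the *other* norm's subdifferential (1).

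**Lemma 6.** *For sufficiently small $\varepsilon$, depending on $d$,*
$$\|\mathcal E_3^A\|\le4,\qquad\|P_0\mathcal E_3^A\|_F\le2,\qquad\|(\mathcal E_0^B)_{(3)}\|\le\tfrac18,\qquad\|P_3\mathcal E_0^B\|_F\le\tfrac14.$$

*Proof of Lemma 6.* For $0\le p\le2m-2$, frontal slices $p$ and $p+2m$ of $\mathcal A$ both equal a matrix $\mathbf H_p$ supported on the antidiagonal $a+b=p$. These matrices are mutually orthogonal. So the corresponding slices of $\mathcal E_3^A$ are $\mathbf H_p/(\sqrt2\|\mathbf H_p\|_F)$.

As $\varepsilon\to0$, each normalized $\mathbf H_p$ concentrates on its one or two entries with $|a-b|\le1$. The even Fourier slices of $\mathcal E_3^A$ thus converge to
$$\sqrt2\,\operatorname{diag}(\omega^{ak})\,\mathbf J\,\operatorname{diag}(\omega^{bk}),$$
where $\mathbf J$ is the $m\times m$ tridiagonal matrix with diagonal entries $1$ and off-diagonal entries $1/\sqrt2$. Their spectral norms are at most $2+\sqrt2<4$.

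On the even slices, $P_0$ converges to the restriction to the first row and column, because $\mathbf u_k\to\mathbf e_0$. Hence $\|P_0\mathcal E_3^A\|_F^2\to\frac1d\cdot\frac d2\cdot4=2$. This proves the first two bounds.

Now fix $z=z_k$. The leading principal minors of $\mathbf R(z)$ satisfy $\mu_0=1$, $\mu_1=z$ and $\mu_j=-R_{j-1,j}^2\,\mu_{j-2}$. So $\mathbf R(z)=\mathbf M\boldsymbol\Delta\mathbf M^\top$, with $\mathbf M$ unit lower triangular and
$$\boldsymbol\Delta=\operatorname{diag}\big(z,-z^{-1},z^3,-z^{-3},\dots,z^{r-1},-z^{-(r-1)}\big).$$

We claim that the unitary polar factor $\mathbf Q$ of $\boldsymbol\Gamma\mathbf R(z)\boldsymbol\Gamma$ converges to $\boldsymbol\Delta$. Write
$$\boldsymbol\Gamma\mathbf R(z)\boldsymbol\Gamma=\mathbf M_\varepsilon\boldsymbol\Gamma^2\boldsymbol\Delta\mathbf M_\varepsilon^\top,\qquad\mathbf M_\varepsilon=\boldsymbol\Gamma\mathbf M\boldsymbol\Gamma^{-1}\to\mathbf I.$$
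The matrix $\mathbf Q^{\mathsf H}\boldsymbol\Gamma\mathbf R(z)\boldsymbol\Gamma$ is Hermitian positive definite. By congruence, so is $\mathbf Y\boldsymbol\Gamma^2\boldsymbol\Delta$, where $\mathbf Y=\overline{\mathbf M}_\varepsilon^{-1}\mathbf Q^{\mathsf H}\mathbf M_\varepsilon$. Therefore $Y_{aa}\Delta_{aa}>0$, and
$$|Y_{ab}|=\varepsilon^{2(a-b)}|Y_{ba}|\to0\qquad(a>b).$$
Since $\mathbf Y-\mathbf Q^{\mathsf H}\to0$, every limit point of $\mathbf Q^{\mathsf H}$ is triangular and unitary, hence diagonal. The sign condition identifies it as $\boldsymbol\Delta^{\mathsf H}$, which proves the claim.

The $r$ numbers $z_k^2$ are equally spaced on the unit circle. So the $r\times r$ matrix whose rows are the diagonals of the $\boldsymbol\Delta(z_k)$ has orthogonal columns of length $\sqrt r$. The Fourier transform multiplies mode-3 singular values by $\sqrt d$. Hence $\|(\mathcal E_0^B)_{(3)}\|\to\sqrt{r/d}=1/10$, which gives the third bound.

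Finally, let $\mathbf U,\mathbf V$ hold the singular vectors of $\mathbf L^*_{(3)}$. Every tensor satisfies
$$\|P_3\mathcal T\|_F^2\le\|\mathbf U^\top\mathbf T_{(3)}\|_F^2+\|\mathbf T_{(3)}\mathbf V\|_F^2.\tag{9}$$
For $\mathcal T=\mathcal E_0^B$, only the at most two singular vectors of $\mathbf B_{(3)}$ on each side contribute. The right-hand side is thus at most $4\cdot8^{-2}$. ∎

### 6.2 Recovery Bounds

*Proof of Theorem 5.* Put $s=3\max\{\|\mathcal G\|,\|\mathbf G_{(3)}\|\}$. Standard tail bounds for Gaussian matrices [18, Theorem 4.4.5], with a union bound over the Fourier slices, give $\mathbb Es^2\le Cd^2$.

All lower bounds come from one observation. Let $I\subset\{0,1,2,3\}$, and let $Y$ be a subspace contained in the range of $P_i$ for every $i\in I$. By Eq. 1, the sets $S_i$ with $i\in I$ are orthogonal to $Y\cap\{\mathcal E_i:i\in I\}^\perp$. Hence
$$\mathbb E\operatorname{dist}^2\Big(\mathcal G,\sum_{i\in I}\operatorname{cone}S_i\Big)\ge\dim Y-|I|.\tag{10}$$

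*Proof of Part (I).* Let $r_1=\operatorname{rank}\mathbf L^*_{(1)}$. Every Fourier slice has rank at most $r_1$. So $\|\mathcal E_0\|_F^2\le r_1$, and the range of $P_0$ has dimension at most $2r_1d^2$. Using the point $s\mathcal E_0+P_0^\perp\mathcal G\in sS_0$ in Lemma 4 gives the known bound $\mathbb EN_{\rm tnn}\le Cr_1d^2$ [19].

The subspace $Y=\{\mathcal L^*\times_1\mathbf M:\mathbf M\in\mathbb R^{d\times d}\}$ has dimension $dr_1$. The mode-1 product multiplies each unfolding and each Fourier slice on one side only, so $Y$ lies in the range of all four $P_i$. By Eq. 10,
$$\mathbb EN_{\rm or}\ge\max\{1,dr_1-4\}\ge dr_1/5.$$

*Proof of Part (II).* Take $\mathcal L^*$ from Section 6.1, with $\varepsilon$ as in Lemma 6. It has $r$ Fourier slices of rank $r$, so the range of $P_0$ has dimension at least $dr^2=10^{-4}d^3$. Eq. 10 gives the lower bound for TNN.

All three Tucker ranks are at least $m$. The tensor product of the three column spaces therefore has dimension at least $d^3/64$, and it lies in the ranges of $P_1,P_2,P_3$. Eq. 10 gives the lower bound for every SNN.

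For the upper bound, split $\mathcal G=\mathcal G_e+\mathcal G_o$ into its even and odd frequencies, and define
$$\mathcal Z_0=5s\mathcal E_0+P_0^\perp(\mathcal G_e-s\mathcal E_3^A),\qquad\mathcal Z_3=s\mathcal E_3+P_3^\perp(\mathcal G_o-5s\mathcal E_0^B).$$
Lemma 6 gives
$$\|\mathcal G_e-s\mathcal E_3^A\|\le\frac s3+4s\le5s,\qquad\|(\mathcal G_o-5s\mathcal E_0^B)_{(3)}\|\le\frac s3+\frac{5s}8\le s.$$
So $\mathcal Z_0\in5sS_0$ and $\mathcal Z_3\in sS_3$, by Eq. 1. The tensor $\mathcal Z=\mathcal Z_0+\mathcal Z_3+sd^{-1/2}(\mathcal E_1+\mathcal E_2)$ therefore lies in $C_{\mathbf w}$. Its residual is
$$\begin{aligned}\mathcal G-\mathcal Z={}&P_0(\mathcal G_e-s\mathcal E_3^A)+P_3(\mathcal G_o-5s\mathcal E_0^B)\\&-5s\mathcal E_0^A-s\mathcal E_3^B-sd^{-1/2}(\mathcal E_1+\mathcal E_2).\end{aligned}$$
By Lemma 6 and $\|\mathcal E_1\|_F,\|\mathcal E_2\|_F\le\sqrt d$,
$$\|\mathcal G-\mathcal Z\|_F\le\|P_0\mathcal G_e\|_F+\|P_3\mathcal G_o\|_F+11s.$$

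The even slices of $\mathcal L^*$ have rank one, so $\mathbb E\|P_0\mathcal G_e\|_F^2=\frac d2(2d-1)$. The tubes of $\mathcal G_o$ are orthogonal to those of $\mathcal A$, so Eq. 9 gives $\mathbb E\|P_3\mathcal G_o\|_F^2\le2d^2+d^2/2$. Thus $\mathbb E\|\mathcal G-\mathcal Z\|_F^2\le Cd^2$, and Lemma 4 completes the proof. ∎

## 7 CONCLUSION AND DISCUSSIONS

### 7.1 Conclusion

Passing from TNN or SNN to their weighted sum can reduce the number of Gaussian measurements by a factor of order $d$. Passing from the best weighted sum to any monotone function of the same four norms saves at most three measurements on average. In this setting, tuning the weights of T2NN gives essentially everything that the oracle and exponential models can offer.

### 7.2 Limitations

- *Weights.* The weights in Theorems 1–3 depend on $\mathcal L^*$, and in Theorem 2 also on $\mathfrak X$, $\sigma$ and $h$. Algorithm 1 removes this dependence for noiseless Gaussian measurements, but it assumes exact solutions and its grid is too large for practical use.
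- *Noise.* Theorem 2 compares fitted values. It covers the penalized and norm-constrained oracles, but not the form with a constraint on the residual.
- *Conditioning.* The tensor in Theorem 5 is extremely ill-conditioned. Its effective ranks are far below its ranks, so it does not contradict the lower bounds of [4–6]. It shows that those bounds cannot be restated in terms of true ranks.
- *Constants.* We have not shown that $3$ is optimal for the particular norms in T2NN. We also do not know whether an additive bound holds for uniform entry sampling.

### 7.3 Extensions

Theorems 1 and 2 hold for arbitrary norms, so they cover other transforms along the third mode and tensors of higher order. A linear change of variables extends Theorem 1 to centered Gaussian designs with any nonsingular covariance.
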